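# THE ALGEBRAIC DEGREE OF OPTIMIZATION OVER THE EFFICIENT SET OF A VECTOR AFFINE FRACTIONAL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear function is minimized over the efficient or the weakly efficient set of $p\ge2$ affine fractional criteria on a polytope, all data being rational. We determine the largest possible algebraic degree $\delta(p)$ of the optimal value, over all numbers of variables and constraints and without any nondegeneracy assumption. It is given by an explicit formula, equals $1,2,12,38,178,740$ for $p=2,\dots,7$, and is asymptotic to a constant times $6^pp^{-3/2}$. From four criteria on, the optimal value cannot always be expressed by radicals. We also show that the convex hull of the weakly efficient set is second-order cone representable for three criteria but not always for five, and that the decision problem is $\exists\mathbb R$-complete when $p$ is part of the input.

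*Key words and phrases.* Affine fractional criteria, optimization over the efficient set, bilinear programming, algebraic degree, dual variety.

## 1. Introduction

Let $X\subset\mathbb R^n$ be a nonempty polytope, and let $a_i,b_i$ $(i=1,\dots,p)$ be affine functions with $b_i>0$ on $X$. We deal with the vector problem

$$(VP)\qquad V\min\Big\{F(x)=\Big(\frac{a_1(x)}{b_1(x)},\dots,\frac{a_p(x)}{b_p(x)}\Big)\ \Big|\ x\in X\Big\}.$$

A point of $X$ is *weakly efficient* if no point of $X$ is strictly better in every criterion. It is *efficient* if no point of $X$ is at least as good in every criterion and strictly better in one. These points form the sets $WE(F,X)$ and $E(F,X)$. Given a linear function $d$, we study

$$(P)\qquad f_*=\inf\{d(x)\mid x\in E(F,X)\},$$

$$(WP)\qquad w_*=\min\{d(x)\mid x\in WE(F,X)\}.$$

The set $WE(F,X)$ is compact, while $E(F,X)$ need not be closed.

For linear criteria both problems have a solution at a vertex of $X$ [19, 6]. This is why they can be solved exactly in rational arithmetic, although the associated decision problem is NP-complete [20]. For fractional criteria the efficient set can have curved boundaries [12]. Choo and Atkins [8] proved that with two criteria it is still a finite union of linearly constrained sets, and they gave a parametric algorithm.

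Muu and Tuyen [16] showed by an example that the optimum need not be at a vertex, and they observed that the bicriteria method does not carry over to three criteria. Continuing [23], they used the efficiency condition of Malivert [15] to rewrite (P) and (WP) as bilinear programs, and proposed to approximate their solutions by branch-and-bound. This leaves a basic question. What replaces the vertex theorem, and how far are these problems from linear programming?

We answer it in terms of the *algebraic degree* of the optimal value, that is, the degree of its minimal polynomial over $\mathbb Q$. For rational data this degree is bounded by a number $\delta(p)$ that depends only on the number of criteria. We compute $\delta(p)$ and prove that it is attained (Theorem 2.2). The optimal value is rational for two criteria, and one square root suffices for three. For four criteria it can have degree 12 and Galois group $S_{12}$, so no exact method can work with arithmetic operations and radicals alone. In general $\delta(p)$ grows like $6^pp^{-3/2}$.

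Algebraic degree was used as a measure of difficulty by Bajaj [5]. Nie, Ranestad and Sturmfels [18] computed it for generic semidefinite programs, and Nie and Ranestad [17] for generic polynomial programs. We follow them in using dual varieties and Chern classes. Their formulas do not apply here, since the bilinear equations of efficiency have rank two and sum to zero, and so are never generic. Moreover, our upper bound covers degenerate data, where the optimal value is discontinuous, and our lower bound is attained by a real global minimum.

The paper is organized as follows. Section 2 fixes notation and states the main theorem. Section 3 counts critical points on the varieties that carry the optimum. Sections 4 and 5 prove the upper bound and its sharpness. Section 6 treats conic formulations and the complexity of the decision problem. Section 7 gives an example and numerical values.

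## 2. Preliminaries

Let $v^1,\dots,v^N$ be the vertices of $X$, repeated if necessary so that $N\ge p$. We write $x=\sum z_jv^j$ with $z$ in the standard simplex $\Delta\subset\mathbb R^N$. Then $a_i,b_i,d$ become linear forms in $z$, denoted by the same letters, and we put $e(z)=\sum z_j$. We call $z$ (weakly) efficient if $x$ is.

Let $\Lambda$ be the standard simplex of $\mathbb R^p$ and $\Lambda_0$ its relative interior. Define

$$\Omega_\lambda(z,z')=\sum_{i=1}^p\lambda_i\big[b_i(z)a_i(z')-a_i(z)b_i(z')\big],$$

$$S(\lambda)=\{z\in\Delta\mid \Omega_\lambda(z,z')\ge0\ \ \forall z'\in\Delta\}.$$

**Theorem 2.1** (Malivert [15]; see also [16, Theorem 2.1]). *A point $z\in\Delta$ is weakly efficient (resp. efficient) if and only if $z\in S(\lambda)$ for some $\lambda\in\Lambda$ (resp. $\lambda\in\Lambda_0$).*

The form $\Omega_\lambda$ is skew-symmetric, a fact exploited in [24]. So $S(\lambda)$ is the set of optimal strategies of a symmetric matrix game. It is a nonempty polytope, and its number of vertices is bounded independently of $\lambda$.

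We need a second form of Theorem 2.1. Write vectors of $\mathbb R^{2p}$ as $y=(y_1,\dots,y_p)$ with $y_i\in\mathbb R^2$, and let $y_i'$ be the first coordinate of $y_i$. Put

$$y(z)=\big((a_i(z),b_i(z))\big)_{i}=\sum_{j=1}^Nz_jw_j,\qquad B(y,u)=\big(\langle y_i,u_i\rangle\big)_i\in\mathbb R^p .$$

The equation $B(y(z),u)=0$ means that $u_i=\lambda_i(b_i(z),-a_i(z))$ for some $\lambda\in\mathbb R^p$. In that case $\langle u,y(z')\rangle=\Omega_\lambda(z,z')$. Hence $z$ is weakly efficient if and only if some $u\ne0$ satisfies

$$B(y(z),u)=0,\qquad \langle u,w_j\rangle\ge0\ \ (j\le N),\qquad u_i'\ge0\ \ (i\le p).\tag{1}$$

It is efficient if and only if this holds with all $u_i'>0$.

The coordinates of $B(y,u)$ add up to $\langle y,u\rangle$. So (1) forces $\langle u,w_j\rangle=0$ whenever $z_j>0$. For the same reason, if $L$ and $K$ are orthogonal subspaces, then $B$ maps $L\times K$ into the $(p-1)$-dimensional space

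$$H=\Big\{\alpha\in\mathbb R^p\ \Big|\ \sum\alpha_i=0\Big\}.$$

**Remark 2.1.** Let $\chi$ be a convex piecewise linear function on a polytope $X_0$, and let $\sigma_0\ge\max\chi$. Put $X=\{(x,\sigma)\mid x\in X_0,\ \chi(x)\le\sigma\le\sigma_0\}$. If the criteria do not depend on $\sigma$, then $(x,\sigma)$ is (weakly) efficient in $X$ exactly when $x$ is so in $X_0$. Thus a polyhedral penalty can be added to $d$ without changing $p$.

We now define the numbers in the main theorem. Put

$$\psi=st(s+t),\qquad\varphi=s+t+2st+\psi .$$

Call a pair of integers $(k,m)$ *admissible* if

$$1\le k\le p-1,\qquad 0\le m\le p-2,\qquad k+m\ge p-1.$$

With $[s^kt^m]$ denoting the coefficient in a power series, set

$$\delta(p,k,m)=[s^kt^m]\ \frac{1-st}{(1+t)^2}\cdot\frac{\varphi^p-\psi^p}{\varphi-\psi},\qquad \delta(p)=\max_{(k,m)\text{ admissible}}\delta(p,k,m).\tag{2}$$

**Theorem 2.2.** *Let $p\ge2$.*

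(i) *If $X$, $a_i$, $b_i$ and $d$ are rational, then (WP) has an optimal solution whose coordinates generate a number field of degree at most $\delta(p)$. The same holds for the minimization of $d$ over the closure of $E(F,X)$. In particular, $w_*$ and $f_*$ have degree at most $\delta(p)$.*

(ii) *There is a rational instance with $p$ criteria in which $f_*=w_*$ is attained at an efficient point and has degree exactly $\delta(p)$. Its minimal polynomial has Galois group $S_{\delta(p)}$.*

(iii) *As $p\to\infty$,*
$$\delta(p)\sim\frac{3\sqrt6}{32\pi\sqrt{\mathrm e}}\cdot\frac{6^p}{p^{3/2}} .$$

## 3. Counting critical points

In this section we work over $\mathbb C$, with the bilinear pairing $\langle\cdot,\cdot\rangle$. *General* means outside a proper algebraic subset.

Let $L,K\subset\mathbb C^{2p}$ be orthogonal subspaces of dimensions $k+1$ and $m+1$, so that $k+m\le2p-2$. Such pairs form the flag variety $\mathcal F=\{L\subset K^\perp\}$. Put $D=k+m-p+1$.

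The variety $V=\{B(y,u)=0\}\subset\mathbb P(L)\times\mathbb P(K)$ is singular in general, so we replace it by a smooth model. For $r=(r_1,\dots,r_p)\in(\mathbb P^1)^p$, regard each $r_i$ as a line in $\mathbb C^2$ and put $U_r=r_1\oplus\dots\oplus r_p$. Define

$$W=\{(y,u,r)\in\mathbb P(L)\times\mathbb P(K)\times(\mathbb P^1)^p\mid y\in U_r,\ u\in U_r^\perp\}.$$

The map $W\to V$ is surjective, and its fibres are points or products of projective lines. It is an isomorphism where all $y_i\ne0$. Let $\pi:W\to\mathbb P(L)$ be the projection.

**Lemma 3.1.** *Let $(L,K)$ be general.*

(a) *$W$ is empty if $D<0$, and is smooth of dimension $D$ otherwise. It is irreducible if $D\ge1$. The points with all $y_i\neq0$ are dense in $W$.*

(b) *If $m\le p-2$ and $j\ge1$, the set of points where $\dim\ker d\pi=j$ has codimension at least $j+1$ in $W$.*

*Proof.* (a) Let $\mathcal W\to\mathcal F$ be the family of all $W$. The triples $(y,u,r)$ with $y\in\mathbb P(U_r)$ and $u\in\mathbb P(U_r^\perp)$ form a smooth irreducible variety $T$ of dimension $3p-2$. The family $\mathcal W$ is a bundle over $T$, whose fibre is the variety of flags $L/y\subset K^\perp/y$ in $u^\perp/y$. So $\mathcal W$ is smooth and irreducible.

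With $n_0=2p-2-k-m$, this fibre has dimension $km+n_0(k+m)$, while

$$\dim\mathcal F=(k+1)(m+1)+n_0(k+m+2).$$

Hence $\dim\mathcal W-\dim\mathcal F=D$. By generic smoothness, the general $W$ is empty or smooth of dimension $D$. A subvariety of codimension $c$ in $\mathcal W$ meets the general $W$ in codimension $c$ or not at all, which gives the density statement.

The variety $V$ is cut out of the Segre variety $\mathbb P^k\times\mathbb P^m$ by $p-1$ linear equations. So it is nonempty if $D\ge0$, and connected if $D\ge1$ [14, Theorem 3.3.3]. The same then holds for $W$, and a smooth connected variety is irreducible.

(b) At a point of $W$ put

$$I_0=\{i\mid y_i=0,\ u_i=0\},\qquad I_1=\{i\mid y_i=0,\ u_i\ne0\},$$

with cardinalities $j_0$ and $j_1$. A tangent vector in $\ker d\pi$ is a pair $(\dot u,\dot r)$ such that $\dot r_i=0$ whenever $y_i\ne0$, and

$$\langle\dot u_i,r_i\rangle+\langle u_i,\dot r_i\rangle=0\qquad(i=1,\dots,p).$$

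For $i\in I_0$ the component $\dot r_i$ is free. For $i\in I_1$ the equation determines $\dot r_i$ and imposes nothing on $\dot u$. Therefore

$$\dim\ker d\pi=j_0+q,\qquad q=\dim\big((K\cap M)/u\big),\tag{3}$$

where $M=\{\dot u\in\mathbb C^{2p}\mid\dot u_i\perp r_i\text{ for }i\notin I_1\}$.

Prescribing $I_0$ and $I_1$ has codimension $2j_0+j_1$ in $T$. Over a point of $T$, the subspace $K/u$ runs through all $m$-planes of the $(2p-2)$-dimensional space $y^\perp/u$. In this space $M/u$ is a fixed subspace of dimension $p-1+j_1$. Prescribing $q$ is thus a Schubert condition of codimension $qq'$, where

$$q'=q+(p-1-m)-j_1\ge0.$$

The total codimension is $2j_0+j_1+qq'$. If $q\ge1$, it is at least

$$2j_0+j_1+q'=2j_0+q+(p-1-m)>j_0+q.$$

If $q=0$ and $j_0\ge1$, it is at least $2j_0>j_0$. □

**Lemma 3.2.** *Let $(k,m)$ be admissible and $(L,K)$ general.*

(a) *For general $d,e\in L^*$, the function $(d/e)\circ\pi$ has at most $\delta(p,k,m)$ critical points on $W\setminus\{e=0\}$.*

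(b) *If $D\ge1$ and $\delta(p,k,m)>0$, the dual variety of $Y=\pi(W)$ is an irreducible hypersurface $\{\Phi=0\}\subset\mathbb P(L^*)$ of degree $\delta(p,k,m)$. For any $d,e$, every critical value $v$ of $(d/e)\circ\pi$ satisfies $\Phi(d-ve)=0$.*

*Proof.* Let $Z\subset W\times\mathbb P(L^*)$ consist of the pairs $(w,\eta)$ such that $\eta\circ\pi$ and its differential vanish at $w$. It is the zero scheme of a section of $\mathcal J\otimes\mathcal O(1)$, where $\mathcal J$ is the first jet bundle of $\pi^*\mathcal O(1)$, of rank $D+1$. So every component of $Z$ has dimension at least $k-1$.

Over a point with $\dim\ker d\pi=j$, the fibre of $Z$ is a projective space of dimension $k-D+j-1$. The part $Z_0$ over $\{j=0\}$ is therefore a projective bundle of dimension $k-1$. By Lemma 3.1(b), the rest of $Z$ has dimension at most $k-2$. Thus $Z=\overline{Z_0}$ is generically reduced of the expected dimension, and its class is the top Chern class of $\mathcal J\otimes\mathcal O(1)$ [9, §14.1].

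By Kleiman's transversality theorem, the number of points of $Z$ over a general line of $\mathbb P(L^*)$ is

$$\nu=\int_Wc_D(\mathcal J)=\int_W\frac{c(\Omega^1_W)}{(1-h)^2},$$

where $h=\pi^*c_1(\mathcal O(1))$. A critical point $w$ with value $v$ gives the point $(w,d-ve)$ of $Z$. This proves (a) with $\nu$ in place of $\delta(p,k,m)$.

Suppose $D\ge1$ and $\nu>0$. Then $Z$ is irreducible. The map $\pi$ is generically an immersion, and its fibres over points with all $y_i\ne0$ are linear spaces. So $W\to Y$ is birational, and $Z$ is birational to the conormal variety of $Y$. The image of $Z$ in $\mathbb P(L^*)$ is the dual variety, which is a hypersurface because $\nu>0$. By the biduality theorem [10, Chapter 1], $Z$ maps birationally onto it. Its degree is therefore $\nu$.

It remains to compute $\nu$. Let $g$ and $\rho_i$ be the hyperplane classes of $\mathbb P(K)$ and of the $i$th factor $\mathbb P^1$. The condition $y\in U_r$ is the vanishing of a section of a bundle with Chern roots $h+\rho_i$. On its zero set, $u$ is a linear form on $U_r/y$, because $K\perp L$. So the condition $u\in U_r^\perp$ is the vanishing of a section of a bundle of rank $p-1$ with total Chern class $\prod(1+g+\rho_i)/(1+g+h)$. Since $W$ is smooth of the expected codimension $2p-1$, we obtain

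$$[W]=\prod(h+\rho_i)\cdot\frac{\prod(g+\rho_i)-\prod(\rho_i-h)}{g+h},$$

$$c(\Omega^1_W)=(1-h)^{k+1}(1-g)^{m+1}(1-h-g)\prod\frac{1-2\rho_i}{(1-h-\rho_i)(1-g-\rho_i)} .$$

We calculate in $\mathbb Q[[h,g]][\rho_1,\dots,\rho_p]/(h^p,\rho_1^2,\dots,\rho_p^2)$. This is allowed because $k\le p-1$. In this ring $g+h$ is not a zero divisor, and $\prod(h+\rho_i)(\rho_i-h)=(-h^2)^p=0$.

Put $s=h/(1-h)$ and $t=g/(1-g)$. The coefficient of $\rho$ in

$$\frac{(h+\rho)(g+\rho)(1-2\rho)}{(1-h-\rho)(1-g-\rho)}$$

is $t(1+s)^2+s(1+t)^2-2st=\varphi$. Moreover $\psi^p=0$ in our ring, and $(1-h-g)/(h+g)=(1-st)/(\varphi-\psi)$. Taking the coefficient of $\rho_1\cdots\rho_p$ gives

$$\nu=[h^kg^m]\ (1-h)^{k-1}(1-g)^{m+1}(1-st)\,\frac{\varphi^p-\psi^p}{\varphi-\psi}.$$

Write this coefficient as a residue and change variables, using $ds=dh/(1-h)^2$ and $dg=dt/(1+t)^2$. The result is (2). □

**Remark 3.1.** If $D=0$, formula (2) gives $\delta(p,k,m)=\binom{p-1}{m}$. If in addition $m\ge1$, then $(k+1,m)$ is admissible. The terms of degree $p$ in the series (2) are $2(p-1)st(s+t)^{p-2}-2t(s+t)^{p-1}$, so

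$$\delta(p,k+1,m)=2m\Big(1-\frac1{p-m}\Big)\binom{p-1}{m}\ge\delta(p,k,m).$$

Hence $\delta(2)=1$. For $p\ge3$ we have $\delta(p)\ge2$, and the maximum in (2) is attained at a pair with $D\ge1$.

## 4. The upper bound

We first treat an auxiliary problem, in which the sign conditions of (1) are also part of the data. The data $\omega$ consist of vectors $w_1,\dots,w_{N+p}\in\mathbb R^{2p}$ and linear forms $d,e$ on $\mathbb R^N$. With $y(z)=\sum_{j\le N}z_jw_j$, consider

$$(Q_\omega)\qquad\min\Big\{\frac{d(z)}{e(z)}\ \Big|\ z\in\Delta,\ u\ne0,\ B(y(z),u)=0,\ \langle u,w_j\rangle\ge0\ (j\le N+p)\Big\}.$$

We call $\omega$ *positive* if $e(z)$ and the second coordinates of all $y_i(z)$ are positive on $\Delta$. If $\omega$ is positive and $(Q_\omega)$ is feasible, the minimum is attained, because we may normalize $\|u\|=1$.

**Proposition 4.1.** *There are a nonzero polynomial $G(\omega)$ with rational coefficients and finitely many families of sets $C_\tau(\omega)\subset\mathbb C^N$, defined for complex $\omega$ with $G(\omega)\ne0$, with the following properties.*

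(a) *Each $C_\tau(\omega)$ has at most $\delta(p)$ elements. Every field automorphism $\gamma$ of $\mathbb C$ maps $C_\tau(\omega)$ onto $C_\tau(\gamma\omega)$.*

(b) *If $\omega$ is real and positive, $G(\omega)\ne0$, and $(Q_\omega)$ is feasible, then $(Q_\omega)$ has an optimal solution $(z,u)$ with $z\in C_\tau(\omega)$ for some $\tau$.*

*Proof.* Consider all pairs $\tau=(J,J')$ with

$$\emptyset\ne J\subset\{1,\dots,N\},\qquad J\subset J'\subset\{1,\dots,N+p\},\qquad |J'|\le2p-1.$$

Put $L=\operatorname{span}\{w_j\mid j\in J\}$ and $K=\{w_j\mid j\in J'\}^\perp$. If any $2p$ of the $w_j$ are independent, then $k=|J|-1$ and $m=2p-1-|J'|$, and $z\mapsto y(z)$ identifies $\mathbb C^J$ with $L$.

Choose $G$ so that $G(\omega)\ne0$ implies this independence and, for every $\tau$, the following:

- the conclusion of Lemma 3.1(a);
- the conclusion of Lemma 3.2(a), when $(k,m)$ is admissible;
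- the independence of $d$ and $e$ on $L$, when $k\ge1$.

These are constructible conditions over $\mathbb Q$ that hold for general $\omega$, so such a $G$ exists.

If $k=0$, let $C_\tau(\omega)$ consist of the unit vector with support $J$. If $(k,m)$ is admissible, let it consist of the $z\in\mathbb C^J$ with $\sum z_j=1$ for which $y(z)$ is the image of a critical point of $(d/e)\circ\pi$. Discard the other $\tau$. Then (a) holds.

For (b), take an optimal pair $(z,u)$ for which the support $J$ of $z$ is minimal. Every nonzero $\tilde z\in\mathbb R^J_+$ with $B(y(\tilde z),u)=0$ is feasible after scaling. This system has rank at most $p-1$, and $d/e$ attains its minimum on an extreme ray of the solution cone. Hence $|J|\le p$, that is, $k\le p-1$.

Now fix $z$ and replace $u$ by a generator of an extreme ray of the cone

$$\{u\mid B(y(z),u)=0,\ \langle u,w_j\rangle\ge0\ \ \forall j\}.$$

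This cone is pointed, since the $w_j$ span $\mathbb R^{2p}$. Let $J'\supset J$ be the set of active inequalities. The kernel of $B(y(z),\cdot):K\to H$ is the line through $u$, so $m\le p-1$.

All $y_i(z)$ are nonzero, so $(y(z),u)$ defines a real point $w\in W$. In particular $D\ge0$. By (3), $\pi$ is an immersion at $w$. Real points of $W$ near $w$ give feasible pairs, because the inactive inequalities persist. So $w$ is a local minimizer of $(d/e)\circ\pi$ on the real part of the smooth variety $W$, and hence a critical point.

If $k=0$ we are done. If $k\ge1$ and $m=p-1$, then $D=k$ and $\pi$ is a local isomorphism at $w$. This is impossible, since $d/e$ has no critical point on $\mathbb P(L)$. So $(k,m)$ is admissible and $z\in C_\tau(\omega)$. □

An arbitrary perturbation of degenerate data can destroy the optimal efficient point. We therefore perturb in a direction that preserves the optimal value. The device is a version of viscosity selection [3], and it works because $\Omega_\lambda$ is skew-symmetric.

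*Proof of Theorem 2.2(i).* Put $\bar\Lambda=\Lambda$ and $\iota=-1$ for (WP). Put $\bar\Lambda=\Lambda_0$ and $\iota=1$ for (P). Let

$$\mathcal E=\bigcup_{\lambda\in\bar\Lambda}S(\lambda),\qquad d_*=\inf_{\mathcal E}d .$$

*Step 1 (the direction).* Choose $\lambda^\nu\in\bar\Lambda$ with $\min_{S(\lambda^\nu)}d\to d_*$. Passing to a subsequence, we may assume that the vertices of $S(\lambda^\nu)$ converge to finitely many points. Choose a rational $d'>d_*$ such that $d$ takes no value in $(d_*,d']$ at these points.

Put $c=d-d'e$ and $b_\lambda=\sum\lambda_ib_i$. The minimizers of $c/b_{\lambda^\nu}$ on $S(\lambda^\nu)$ form a face $S^\nu$. For large $\nu$ the minimum is negative, so $d<d'$ at all vertices of $S^\nu$. By the choice of $d'$,

$$\max_{S^\nu}d\to d_*.\tag{4}$$

*Step 2 (the order).* For (WP) put $\kappa=1$. For (P), choose an integer $\kappa\ge1$ such that, for all small $\varepsilon>0$, $z\in\Delta$ and $\lambda\in\Lambda$,

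$$\min_i\lambda_i\ge\varepsilon^2\ \text{ and }\ \min_{z'\in\Delta}\Omega_\lambda(z,z')\ge-\varepsilon^\kappa\quad\Longrightarrow\quad\operatorname{dist}(z,\mathcal E)<\varepsilon.\tag{5}$$

To see that $\kappa$ exists, consider the compact set of pairs $(z,\lambda)$ with $\min\lambda_i\ge\varepsilon^2$ and $\operatorname{dist}(z,\mathcal E)\ge\varepsilon$. If it is nonempty, the minimum of $-\min_{z'}\Omega_\lambda(z,z')$ over it is positive. This minimum is a semialgebraic function of $\varepsilon$, so it exceeds a power of $\varepsilon$ near $0$.

*Step 3 (the deformation).* Define $\omega(\varepsilon)$ as follows.

- Replace every $a_i$ by $a_i+\varepsilon^{\kappa+1}c$. This determines $w_1,\dots,w_N$.
- Define $w_{N+i}$ by $\langle u,w_{N+i}\rangle=u_i'-\iota\varepsilon\sum_lu_l'$.
- Add $\varepsilon^{\kappa+2}\zeta$ to the whole data vector, where $\zeta$ is rational and $G(\omega(1))\ne0$.

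Then $\omega(\varepsilon)$ is a polynomial curve over $\mathbb Q$, it is positive for small $\varepsilon$, and $G(\omega(\varepsilon))\not\equiv0$.

Mark the perturbed forms by a superscript $\varepsilon$. Write $u_i=\lambda_i(b_i^\varepsilon(z),-a_i^\varepsilon(z))$ and normalize $\sum|\lambda_i|=1$. The constraints of $(Q_{\omega(\varepsilon)})$ become

$$\Omega^\varepsilon_\lambda(z,z')\ge0\quad\forall z'\in\Delta,\tag{6}$$

$$\lambda_ib_i(z)\ge\iota\varepsilon\, b_\lambda(z)+O(\varepsilon^{\kappa+2})\quad(i=1,\dots,p).\tag{7}$$

Uniformly in all variables,

$$\Omega_\lambda^\varepsilon(z,z')=\Omega_\lambda(z,z')+\varepsilon^{\kappa+1}\big[b_\lambda(z)c(z')-c(z)b_\lambda(z')\big]+O(\varepsilon^{\kappa+2}).\tag{8}$$

We claim that, as $\varepsilon\downarrow0$, every cluster point of feasible points $z$ lies in $\overline{\mathcal E}$. By (7), every cluster point of the corresponding $\lambda$ lies in $\Lambda$. For (WP) the claim then follows from (6). For (P), $b_\lambda(z)$ stays bounded away from zero, so (7) gives $\lambda_i\ge\varepsilon^2$ for small $\varepsilon$. The claim follows from (5), (6) and (8).

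Next fix $\lambda=\lambda^\nu$. By the minimax theorem, (6) has a solution $z^\varepsilon\in\Delta$. For small $\varepsilon$ it also satisfies (7): for (P) because $\lambda>0$, and for (WP) because the right side is negative. For $z'\in S(\lambda)$ we have

$$\Omega_\lambda(z^\varepsilon,z')=-\Omega_\lambda(z',z^\varepsilon)\le0 .$$

So (6) and (8) give

$$b_\lambda(z^\varepsilon)c(z')-c(z^\varepsilon)b_\lambda(z')\ge-O(\varepsilon).$$

Every cluster point of $z^\varepsilon$ therefore lies in $S(\lambda)$ and minimizes $c/b_\lambda$ there. In other words, it belongs to $S^\nu$.

By (4), the upper limit of the optimal values of $(Q_{\omega(\varepsilon)})$ is at most $d_*$. Together with the claim, this shows that every cluster point of optimal solutions minimizes $d$ over $\overline{\mathcal E}$.

*Step 4 (specialization).* Take transcendental numbers $\varepsilon_\mu\downarrow0$ and optimal solutions $z^\mu\in C_\tau(\omega(\varepsilon_\mu))$ given by Proposition 4.1. Passing to a subsequence, we may assume that $\tau$ is fixed and $z^\mu\to z^*$.

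Let $\ell$ be a rational linear form. By Proposition 4.1(a), the polynomial

$$\prod_{z\in C_\tau(\omega(\varepsilon_1))}(T-\ell(z))$$

has coefficients in $\mathbb Q(\varepsilon_1)$. Clearing denominators, we obtain $R\in\mathbb Q[\varepsilon,T]$, of degree at most $\delta(p)$ in $T$ and not divisible by $\varepsilon$. An automorphism of $\mathbb C$ taking $\varepsilon_1$ to $\varepsilon_\mu$ shows that $R(\varepsilon_\mu,\ell(z^\mu))=0$. In the limit, $\ell(z^*)$ is a root of the nonzero polynomial $R(0,T)$.

Thus every rational linear combination of the coordinates of $z^*$ has degree at most $\delta(p)$. By the primitive element theorem, $[\mathbb Q(z^*):\mathbb Q]\le\delta(p)$. The point $\sum z_j^*v^j$ has the required properties. □

**Remark 4.1.** The point just constructed is a convex combination of at most $p$ vertices of $X$. For general data it is a vertex or a critical point of the objective on one of finitely many varieties $Y$. This is the fractional counterpart of the vertex theorem.

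## 5. Sharpness and growth of the bound

*Proof of Theorem 2.2(ii).* The case $p=2$ is trivial. Let $p\ge3$. By Remark 3.1 there is an admissible pair with $D\ge1$ and $\delta(p,k,m)=\delta(p)$.

*Step 1 (a real local minimum).* Take distinct real numbers $\theta_1,\dots,\theta_p$. Let $\mathsf S$ be the skew-symmetric matrix with entries $\mathsf S_{ij}=1/(\theta_j-\theta_i)$ for $i\ne j$, familiar from the Calogero–Moser system. For $\alpha\in H$,

$$2\sum_i\theta_i\alpha_i(\mathsf S\alpha)_i=-2\sum_{i<j}\alpha_i\alpha_j=\|\alpha\|^2.\tag{9}$$

Since $(k,m)$ is admissible, there are subspaces $A,\Gamma\subset H$ of dimensions $k,m$ with $A+\Gamma=H$ and $\Gamma\perp\theta$. Define

$$L=\{y\mid y_i=(\alpha_i,\ \alpha_0+(\mathsf S\alpha)_i),\ \ \alpha\in A,\ \alpha_0\in\mathbb R\},$$

$$K=\{u\mid u_i=(\gamma_0+(\mathsf S\gamma)_i,\ \gamma_i),\ \ \gamma\in\Gamma,\ \gamma_0\in\mathbb R\}.$$

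These subspaces are orthogonal, because $\mathsf S$ is skew-symmetric. In the chart $\alpha_0=\gamma_0=1$, the equation $B(y,u)=0$ reads

$$\alpha_i+\gamma_i+\alpha_i(\mathsf S\gamma)_i+\gamma_i(\mathsf S\alpha)_i=0\qquad(i=1,\dots,p).$$

The left side is a map $A\times\Gamma\to H$ whose derivative at the origin is onto. So its zero set is a manifold near the origin, and on it $\gamma=-\alpha+O(\|\alpha\|^2)$. Multiply the $i$th equation by $\theta_i$ and add. Using $\Gamma\perp\theta$ and (9), we get on this manifold

$$\langle\theta,\alpha\rangle=\|\alpha\|^2+O(\|\alpha\|^3).$$

Let $d,e$ be linear forms on $\mathbb R^{2p}$ that equal $\langle\theta,\alpha\rangle$ and $\alpha_0$ on $L$. We have found a point $(y^*,u^*)\in L\times K$ with $B(y^*,u^*)=0$ and $e(y^*)=1$, and with the following properties.

(A) The map $B:L\times K\to H$ is a submersion at $(y^*,u^*)$, and $d/e$ has a nondegenerate local minimum there on the real part of $V$.

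(B) The second coordinate of each $y_i^*$ and the first coordinate of each $u_i^*$ are positive.

(C) The kernel of $B(y^*,\cdot)$ on $K$ is $\mathbb Ru^*$.

By the implicit function theorem, such a point persists under small changes of $(L,K,d,e)$.

*Step 2 (rational data).* Rational points are dense in the real flag variety. We may therefore assume that $(L,K)$ is rational and general. The form $\Phi$ of Lemma 3.2(b) can then be taken with rational coefficients. It is absolutely irreducible of degree $\delta(p)$.

By the uniform position theorem [2, Chapter III, §1], applied to a general plane section, the monodromy group of the intersection of $\{\Phi=0\}$ with a general line is the full symmetric group. So, for indeterminate $d,e$, the polynomial $\Phi(d-Te)$ has Galois group $S_{\delta(p)}$ over $\mathbb Q(d,e)$.

By Hilbert's irreducibility theorem, the rational specializations that preserve this group are dense in the real topology [22, Chapter 3]. Choose such rational $d,e$ close to the previous ones. Then $d(y^*)$ is a root of $\Phi(d-Te)$. It has degree $\delta(p)$, and its minimal polynomial has Galois group $S_{\delta(p)}$.

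*Step 3 (a global minimum).* Let $X_0$ be a small rational polytope that is a neighbourhood of $y^*$ in the affine space $K^\perp\cap\{e=1\}$. As the $i$th criterion take the ratio of the first to the second coordinate of $y_i$. By (B), the denominators are positive.

A linear form that vanishes at a relative interior point of $X_0$ is nonnegative on $X_0$ exactly when it belongs to $K$. So, by (1), a relative interior point $y$ is weakly efficient if and only if $B(y,u)=0$ for some nonzero $u\in K$ with all $u_i'\ge0$. By (B), $y^*$ is efficient.

Put $L_1=L\cap\{e=1\}$, and let $y$ be weakly efficient and close to $y^*$. By (C) and the compactness of $\mathbb P(K)$, its multiplier $u$ is close to $u^*$ after scaling. Let $\tilde y$ be the projection of $y$ onto $L_1$. Then

$$\|B(\tilde y,u)\|=O(\operatorname{dist}(y,L_1)).$$

By the submersion property in (A) and homogeneity, there is a solution $(\hat y,\hat u)\in L_1\times K$ of $B=0$ within distance $O(\operatorname{dist}(y,L_1))$ of $(y,u)$. It satisfies $d(\hat y)\ge d(y^*)$. Hence there are a constant $C$ and an open neighbourhood $\mathcal U$ of $y^*$ such that

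$$d(y)+C\operatorname{dist}(y,L_1)\ge d(y^*)\qquad\text{for all weakly efficient }y\in\mathcal U.$$

Take a rational polytope $X_1\subset L_1\cap\mathcal U$ containing $y^*$. Let $\chi$ be the distance to $X_1$ in the maximum norm. It is bounded below by a positive constant outside $\mathcal U$, and by a positive multiple of $\operatorname{dist}(\cdot,L_1)$ everywhere. So, for a large integer $C'$, the function $d+C'\chi$ attains its minimum over the weakly efficient set at $y^*$, with value $d(y^*)$.

Remark 2.1 turns this into a rational instance with $p$ criteria and the linear objective $d+C'\sigma$. For this instance $f_*=w_*=d(y^*)$. □

*Proof of Theorem 2.2(iii).* Express (2) as a Cauchy integral. Let $s$ run over the unit circle. Let $t$ run over the unit circle, indented inwards by an arc of radius $1/4$ about $-1$. We have

$$\varphi=st\,(2+s+s^{-1}+t+t^{-1}),\qquad\Big|\frac{\varphi^p-\psi^p}{\varphi-\psi}\Big|\le p\max(|\varphi|,|\psi|)^{p-1},$$

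and $|\psi|\le2$ on the contour.

On the indentation, $|\varphi|\le2+\frac1{12}$ and $|t|^{-m}\le(4/3)^p$, so its contribution is $O(3^p)$. On the rest of the contour write $s=\mathrm e^{\mathrm i\xi_1}$ and $t=\mathrm e^{\mathrm i\xi_2}$. Then $|\varphi|=|2+2\cos\xi_1+2\cos\xi_2|$, which is less than $6$ except at $\xi=0$. Up to an error exponentially smaller than $6^p$, we may thus restrict to a neighbourhood of $\xi=0$ and drop $\psi^p$.

In this neighbourhood,

$$\frac{1-st}{(1+t)^2(\varphi-\psi)}=-\frac{\mathrm i(\xi_1+\xi_2)}{16}+O(\|\xi\|^2),\qquad\frac{\varphi}{6st}=1-\frac{\|\xi\|^2}6+O(\|\xi\|^4).$$

Put $\beta=(p-k,p-m)/\sqrt p$ and rescale $\xi$ by $\sqrt p$. Dominated convergence gives, uniformly in admissible $(k,m)$,

$$\frac{p^{3/2}}{6^p}\,\delta(p,k,m)=\frac1{4\pi^2}\int_{\mathbb R^2}\frac{-\mathrm i(\xi_1+\xi_2)}{16}\,\mathrm e^{-\|\xi\|^2/6+\mathrm i\langle\beta,\xi\rangle}\,d\xi+o(1).$$

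The first term on the right equals

$$\frac9{32\pi}(\beta_1+\beta_2)\,\mathrm e^{-3\|\beta\|^2/2}.$$

Its maximum is $3\sqrt6/(32\pi\sqrt{\mathrm e})$, attained at $\beta_1=\beta_2=1/\sqrt6$. Admissible pairs approach this point as $p\to\infty$. □

## 6. Conic formulations and complexity

Solving (WP) for every $d$ amounts to linear optimization over $\operatorname{conv}WE(F,X)$. We now ask which conic programs can describe this set. Additional variables are allowed, and their number is not restricted.

**Theorem 6.1.** *For $p\le2$ the set $\operatorname{conv}WE(F,X)$ is a polytope. For $p=3$ it is the convex hull of finitely many points and arcs of conics, and hence is second-order cone representable.*

The case $p=2$ goes back to [8].

*Proof.* It suffices to work in $\Delta$. Let $z$ be an extreme point of the convex hull of the weakly efficient set, and let $J$ be its support. Choose $u$ on an extreme ray of the pointed cone (1). Let $K$ be the subspace on which the inequalities of (1) that are active at $u$ hold with equality. There are only finitely many possible pairs $(J,K)$.

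The kernel of $B(y(z),\cdot):K\to H$ is $\mathbb Ru$, so $\dim K\le p$. The kernel of $B(y(\cdot),u):\mathbb R^J\to H$ is $\mathbb Rz$, since otherwise $z$ would be the midpoint of two other weakly efficient points. So $|J|\le p$. If $|J|\le2$, then $z$ lies on an edge of $\Delta$.

Suppose that $p=|J|=3$. If $\dim K=3$, then for each $\tilde z\in\Delta$ near $z$ with support $J$, the map $B(y(\tilde z),\cdot)$ has a kernel vector in $K$ close to $u$. All these $\tilde z$ are weakly efficient, which contradicts the extremality of $z$.

So $\dim K\le2$. The vector $z$ spans the kernel of a $2\times3$ matrix of rank two whose entries are linear in $u\in K$. By Cramer's rule, $z$ lies on a plane curve of degree at most two that depends only on $(J,K)$.

All extreme points thus lie on finitely many lines and conics, and only on lines if $p\le2$. Each of these curves meets the compact semialgebraic weakly efficient set in finitely many points and arcs. The convex hull of a compact conic arc is second-order cone representable, and so is the convex hull of finitely many compact representable sets [7, Chapter 3]. □

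The negative results rest on one construction.

**Lemma 6.1.** *Let $\alpha_i,\beta_i$ $(i=1,\dots,q)$ be rational affine functions on a nonempty rational polytope $X_1$, with $\beta_i>0$. Divide the indices into $l$ nonempty groups, and put*

$$\Sigma=\{x\in X_1\mid\text{within each group, all ratios }\alpha_i(x)/\beta_i(x)\text{ are equal}\}.$$

*There is a rational instance of (VP) with $q+l$ criteria, and a coordinate $\sigma\ge0$ on its polytope $X$, such that the sets $WE(F,X)\cap\{\sigma=0\}$ and $E(F,X)\cap\{\sigma=0\}$ coincide and are affinely isomorphic to $\Sigma$.*

*Proof.* Introduce variables $a_i,b_i$, and one variable $c_I$ for each group $I$, subject to $\sum_Ic_I=0$. Restrict them to a box on which all $b_i>0$, and whose relative interior contains the points $(\alpha(x),\beta(x),0)$ for $x\in X_1$. Take the criteria

$$f_i=\frac{a_i}{b_i},\qquad -f_I,\quad\text{where }f_I=\frac{c_I+\sum_{i\in I}a_i}{\sum_{i\in I}b_i}.$$

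At a relative interior point of the box, Theorem 2.1 requires that

$$\sum_i\mu_i(da_i-f_i\,db_i)-\sum_I\mu_I\Big(dc_I+\sum_{i\in I}(da_i-f_I\,db_i)\Big)$$

vanish on the space $\sum c_I=0$. Here the multipliers are nonnegative and not all zero.

The terms in $da_i$ give $\mu_i=\mu_I$ for $i\in I$. The terms in $dc_I$ show that all $\mu_I$ are equal. So all multipliers are positive, and the terms in $db_i$ give $f_i=f_I$ for $i\in I$. For $c=0$, both kinds of efficiency therefore mean that the $f_i$ agree within each group.

Now add the variables $x\in X_1$, on which the criteria do not depend. Apply Remark 2.1 with $\chi=\|(a-\alpha(x),\,b-\beta(x),\,c)\|_\infty$. □

**Theorem 6.2.** (i) *For each $p\ge5$ there is a rational instance for which $\operatorname{conv}WE(F,X)$ is not second-order cone representable. Every semidefinite representation of this set has a block of size at least $\lfloor(p+1)/2\rfloor$.*

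(ii) *For each $p\ge29$ there is a rational instance for which $\operatorname{conv}WE(F,X)$ has no semidefinite representation.*

(iii) *Let $p$ be part of the input, and let $X$ be given by rational inequalities. Deciding whether some efficient point satisfies $d(x)\le0$ is $\exists\mathbb R$-complete. The same holds for weakly efficient points.*

*Proof.* In Lemma 6.1, the face $\{\sigma=0\}$ of $\operatorname{conv}WE(F,X)$ is affinely isomorphic to $\operatorname{conv}\Sigma$. A representation of the first set therefore gives one of the second, with the same block sizes.

(i) Put $x_0=1$. Take one group, consisting of the ratios $x_j/x_{j-1}$ $(j=1,\dots,p-1)$, with $1\le x_j\le2^j$. There are $p$ criteria, and

$$\Sigma=\{(t,t^2,\dots,t^{p-1})\mid 1\le t\le2\}.$$

Averkov [4], extending an argument of Fawzi [11], proved that the convex hull of an arc of the moment curve of degree $2j$ has no semidefinite representation with blocks of size at most $j$. Apply this with $j=\lfloor(p-1)/2\rfloor\ge2$. Second-order cone constraints can be written with blocks of size two, so they do not suffice.

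(ii) Take variables $x_{ij}\in[1,2^{i+j}]$ for $1\le i+j\le6$, and put $x_{00}=1$. The first group consists of the 21 ratios $x_{ij}/x_{i-1,j}$ with $i\ge1$. The second consists of the 6 ratios $x_{0j}/x_{0,j-1}$. There are 29 criteria, and $\Sigma$ is the image of $[1,2]^2$ under all nonconstant monomials of degree at most 6.

Scheiderer [21] proved that, for any planar semialgebraic set with nonempty interior, the closed convex hull of this image has no semidefinite representation. For larger $p$, repeat a criterion.

(iii) Both problems belong to $\exists\mathbb R$. Indeed, by linear programming duality, the condition of Theorem 2.1 is equivalent to an existential polynomial system of polynomial size.

By [1], it is $\exists\mathbb R$-hard to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution with all variables in $[1/2,2]$. Let the bounds and the linear equations define $X_1$, whose emptiness can be tested in polynomial time. For each equation $x_ix_j=1$, form the group $\{x_i/1,\ 1/x_j\}$. The construction of Lemma 6.1 then takes polynomial time, and we put $d=\sigma$. □

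Part (iii) is a converse to the bilinear reformulation of [16]: in the decision sense, (WP) is as hard as general polynomial programming. We have not decided whether $\operatorname{conv}WE(F,X)$ is always second-order cone representable for $p=4$.

## 7. Example and numerical values

The following instance shows that three criteria already force square roots. Take

$$F(x,\sigma)=\Big(x_1,\ \frac{x_2}{x_3},\ -\frac{x_1+x_2}{1+x_3}\Big),\qquad d=x_1+4\sigma,$$

$$X=\Big\{(x,\sigma)\ \Big|\ x\in[\tfrac12,3]^3,\ \ \max\big(|x_1-x_3|,\,|x_2-2|,\,1-x_1,\,x_1-2\big)\le\sigma\le3\Big\}.$$

If $\sigma\ge1/4$, then $d\ge3/2$. If $\sigma<1/4$, then $x$ is interior to the cube and $3/4<x_1<9/4$. By Theorem 2.1, both kinds of efficiency then mean that $x_2=x_1x_3$. Hence

$$|x_1^2-2|\le x_1|x_1-x_3|+|x_2-2|\le\tfrac{13}4\sigma .$$

It follows that $|x_1-\sqrt2|\le2\sigma$, and so $d\ge\sqrt2+2\sigma$. Therefore $f_*=w_*=\sqrt2$, attained at $(\sqrt2,2,\sqrt2,0)$.

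Formula (2) can be evaluated with the expansion

$$\frac{\varphi^p-\psi^p}{\varphi-\psi}=\sum_{j=0}^{p-1}\binom pj(s+t+2st)^{p-1-j}\psi^j.$$

For $p=4$, the coefficients of $s^3$, $s^3t$ and $s^3t^2$ in $(1-st)$ times this polynomial are $1$, $6$ and $21$. So $\delta(4,3,2)=21-2\cdot6+3\cdot1=12$. The first values of $\delta(p)$ are listed in Table 1.

**Table 1**

| $p$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\delta(p)$ | 1 | 2 | 12 | 38 | 178 | 740 |
| a maximizing pair $(k,m)$ | (1,0) | (2,1) | (3,2) | (4,3) | (5,4) | (5,5) |

Several values can be checked against classical geometry. The number $\delta(3,2,1)=2$ is the class of a conic. The numbers $\delta(4,3,2)=12$, $\delta(5,3,3)=36$ and $\delta(6,3,4)=80$ are the classes of smooth surfaces of degrees 3, 4 and 5 in $\mathbb P^3$.
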